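# The Capacity of a Single Trajectory: A Local-Time Law for Causal Discovery under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Yue (2026) encode a causal graph in the diffusion term of a stochastic differential equation (SDE). They give conditions under which $n\gtrsim s^3\log p$ observations recover $s$ parents among $p$ variables. We determine what is achievable from one trajectory on a fixed time interval. The answer is governed by an explicit functional of the path, which we call its capacity. For arbitrary graphs and drifts satisfying a mild regularity condition, the capacity is $O_{\mathbb P}(\sqrt n\log n)$, and it limits the logarithm of the number of parent sets that any estimator can distinguish. For independent Ornstein–Uhlenbeck candidates we attain this limit, with the exact constant, on the realized path. The sample size is therefore quadratic in $s\log(p/s)$, up to a logarithmic factor. The leading term of the capacity is proportional to the local time at zero of the target's noise amplitude. For Brownian candidates started at zero, with equal weights and $s\log(p/s)\sim a\sqrt n\log n$, the optimal probability of exact recovery converges to $\operatorname{erfc}(a)$. We also identify $\log p/\sqrt n$ as the scale of the minimum signal strength in high dimension.

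## 1 Introduction

A cause can reveal itself through the size of the fluctuations it induces. Chen, Shi and Yue (2026) build a causal discovery framework on this observation. Their model is

$$dX_j(t)=g_j(t,X(t))\,dt+\big(A_j^\top X(t)\big)\,dW_j(t),\qquad 0\le t\le T, \tag{1}$$

where the drift $g$ is known physics and the support of the row $A_j$ is the parent set of node $j$. Under curvature, incoherence and further conditions, their recovery theorems ask for $n\gtrsim s^3\log p$ observations and edge weights of order at least $\sqrt{s\log p/n}$.

These rates resemble those of sparse regression, where each observation brings a fresh covariate vector. On a fixed horizon, additional observations instead describe the same continuous paths in finer detail. Among many candidates, some non-parent will follow a true parent closely throughout the interval. This leads to our question.

> *Research Question: How many candidate parent sets can $n$ observations of one trajectory distinguish?*

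An exact answer faces two difficulties. *First*, the information in the data does not concentrate around a deterministic value. *Second*, most of it arrives when the noise amplitude is close to zero, where the likelihood degenerates. We handle both by working with a threshold that depends on the path.

### 1.1 Main Contributions

**A lower bound for general systems.** Theorem 1 allows cycles, nonlinear drifts and dependent candidates. It shows that recovery fails with probability tending to one once $\log\binom ps\gg\sqrt n\log n$. No sample-size guarantee that is linear in $\log p$ can hold uniformly for these systems.

**A matching construction.** Theorem 2 shows that independent candidates attain the lower bound, constant included. For them, the factor $s^3$ can be lowered to $s^2$, while $\log p$ must be squared, both up to logarithmic factors. Corollary 3 gives the limit of the optimal success probability.

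**The minimum signal strength.** Theorem 4 shows that, for fixed $s$ and random initial states, consistent recovery requires $\theta_{\min}\gg\log p/\sqrt n$. This condition is also sufficient when $\log p\ge\log^3n$.

These results concern statistical limits. Our estimator enumerates supports, and we make no claim of computational efficiency.

## 2 Literature Review

**Sparse Diffusion Models.** The model and the benchmark rates are those of Chen, Shi and Yue (2026), who give no lower bound. Fujimori and Nishiyama (2016) study a sparse log-linear diffusion coefficient on a fixed horizon. They obtain consistency for $\log p=O(n^\zeta)$, $\zeta<1$, assuming that a compatibility factor stays away from zero. Bento, Ibrahimi and Montanari (2011) prove information-theoretic bounds on the observation time needed to learn a sparse *drift*. Zhu (2026) proves lower bounds for screening at a given time in continuous-time regression.

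**Random-Walk Designs.** The closest precursor of our scaling is due to Mei and Shi (2022); see also Wijler (2022). For unit-root regressors, they bound the normalized restricted eigenvalue from below by a multiple of $1/(s\log p)$ and deduce rates for the Lasso. Their bound suggests the scale $(s\log p)^2$. It does not give a converse for all estimators, and the local-time term has no counterpart in their additive model.

**Sharp Thresholds and Filtering.** Scarlett and Cevher (2017) derive sharp support-recovery thresholds for designs that are independent across observations. We borrow their decoder, which applies one threshold to each subset of a proposed support, and the change-of-measure converse of Verdú and Han (1994). The filter in our converse is a truncated ARCH-type recursion, of the kind optimized by Nelson and Foster (1994). Our test statistic is an e-value (Ramdas et al., 2023) built from the known law of the covariates, as in the model-X approach of Candès et al. (2018). The new work is to evaluate the information from both sides, along a path whose noise amplitude may vanish.

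## 3 Parent Recovery on a Fixed Horizon

### 3.1 Problem Setup

Fix $T$, and let $\Delta=T/n$ and $t_k=k\Delta$. The number of nodes may depend on $n$. All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Following Chen, Shi and Yue, we consider the Euler–Maruyama (EM) observations

$$x_{k+1,j}=x_{k,j}+g_j(t_k,x_k)\Delta+(A_j^\top x_k)\sqrt\Delta\,z_{k,j},\qquad 0\le k<n,$$

with independent standard normal $z_{k,j}$. Fix a target node $i$. Write $\theta=A_i$, assume $\theta_i=0$, and let $S=\operatorname{supp}\theta$. Define the rescaled amplitude and residual

$$Y_k=\frac{\theta^\top x_k}{\sqrt\Delta},\qquad r_k=\frac{x_{k+1,i}-x_{k,i}-g_i(t_k,x_k)\Delta}{\Delta}.$$

For EM observations, $r_k=Y_kz_{k,i}$.

**Definition (Capacity).** The capacity of the trajectory is

$$\mathcal I_n=\frac1{\sqrt2}\sum_{k<n}\frac1{1+|Y_k|}.$$

We write $\mathcal I_n(x)$ for the same sum restricted to the indices with $|Y_k|\ge x$.

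Let $\nu_k^2=\sum_j\theta_j^2(A_j^\top x_k)^2$, so that $\nu_k$ is the noise level of the amplitude $\theta^\top x_k$ itself.

**Assumption 1 (General systems).** The row $\theta$ is uniform on a finite set $\Theta_n$. The drift, the other rows and the initial law do not depend on $\theta$. Moreover,

$$\frac1{|\theta^\top x_0|}+\max_{k<n}\Big\{|\theta^\top x_k|+|\theta^\top g(t_k,x_k)|+\nu_k+\frac1{|\theta^\top x_k|+\nu_k}\Big\}=O_{\mathbb P}(1). \tag{2}$$

The amplitude may cross zero, provided that its own noise does not vanish at the same time. Some condition of this kind is necessary, because candidates of vastly different magnitudes can be distinguished by scale alone.

**Assumption 2 (Star systems).** There is a constant root $X_\circ\equiv1$, there are $p$ candidates, and there is a target:

$$dX_j=-\gamma X_j\,dt+X_\circ\,dW_j\quad(j\in[p]),\qquad dX_i=(\theta^\top X)\,dW_i.$$

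Here $S\subset[p]$, $|S|=s$ and $\|\theta\|_2=1$. The non-root initial values are independent $N(0,b^2)$ variables. The constants $\gamma,b\ge0$ are fixed, and $\gamma$ and $s$ are known. The data are either EM observations or the exact samples $x_k=X(t_k)$.

A star system is an instance of (1) with a diagonal linear drift. Its amplitude $Z(t)=\theta^\top X(t)$ is an Ornstein–Uhlenbeck process whose law does not depend on $\theta$. Let $L_T^y$ be the continuous occupation density of $Z$ on $[0,T]$, and let $L_T=L_T^0$ be the local time at zero. We drive the EM scheme by the same Brownian motions as the SDE.

We consider two families of rows.

- **(W1)** Equal weights: $\theta=s^{-1/2}\mathbf 1_S$, with any $s$ such that $p/s\to\infty$.
- **(W2)** Unequal weights: $s$ is fixed, $p\to\infty$, and the nonzero entries of $\theta$ form a fixed unit vector, placed in arbitrary positions.

The complexity of the family is

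$$N_n=\max_{\emptyset\ne D\subseteq S}\frac{|D|}{\|\theta_D\|_2}\,\log\frac ps .$$

Under (W1), $N_n=s\log(p/s)\sim\log\binom ps$.

### 3.2 A Heuristic Motivation for the Capacity

The following explanation is not used in the proofs. When $|Y_k|\approx y$, a run of $m$ residuals determines the amplitude to within $y/\sqrt m$. During the same run the amplitude moves by about $\sqrt m$. These quantities balance at $m\approx y$, so each observation carries information of order $1/y$ about the path.

Typically $y\asymp\sqrt n$, which gives a total of order $\sqrt n$. If the path crosses zero, every dyadic band of levels between $1$ and $\sqrt n$ contributes this much.

## 4 Causal Graph Estimation

We describe an estimator for star systems. It tests whether the innovations of a proposed set of parents can be reconstructed from the target's subsequent fluctuations.

Under both observation schemes,

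$$x_{k+1,j}=\phi x_{k,j}+\chi\sqrt\Delta\,\zeta_{k,j},\qquad j\in[p],$$

with observable independent standard normal innovations $\zeta_{k,j}$. For EM data, $\phi=1-\gamma\Delta$ and $\chi=1$. For exact data, $\phi=e^{-\gamma\Delta}$ and $\chi^2=\int_0^1e^{-2\gamma\Delta t}dt$.

Fix $\tau>6$. Lemma 5 in Appendix A supplies an integer $d$ and a score $f:\mathbb R^d\times\mathbb R^d\to[1/2,\infty)$, obtained by truncating a Gaussian likelihood ratio.

For a proposed row $\theta'$ and a nonempty $D\subseteq\operatorname{supp}\theta'$, put

$$Y'_k=\theta'^\top x_k/\sqrt\Delta,\qquad v=\|\theta'_D\|_2,\qquad \zeta_k^D=v^{-1}\sum_{j\in D}\theta'_j\zeta_{k,j}.$$

**Algorithm 1 (Evidence for the parents $D$ within the row $\theta'$).** Start from $k=0$ and $\mathcal E=1$, and repeat the following steps while $k<n$.

1. Let $y=|Y'_k|$. Unless $v^{-1}\log^3n\le y\le\sqrt n\log n$, increase $k$ by one and begin the next repetition.
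2. Let $m=d\lceil\tau y/(vd)\rceil$. If $k+m>n$, stop. Otherwise split the block $\{k,\dots,k+m-1\}$ into consecutive parts $I_1,\dots,I_d$ of equal length.
3. Remove the block's innovations in $D$ from the amplitude, by setting
$$\tilde Y_l=Y'_l-\chi v\sum_{k\le j<l}\phi^{l-1-j}\zeta_j^D.$$
4. For $q\in[d]$, compute
$$\alpha_q=\sqrt{\frac dm}\sum_{l\in I_q}\zeta_l^D,\qquad \omega_q=\sqrt{\frac dm}\sum_{l\in I_q}\frac{r_l^2-\tilde Y_l^2}{\sqrt2\,Y'_k\,y}.$$
5. Multiply $\mathcal E$ by $f(\alpha,\omega)$ and increase $k$ by $m$.

Denote the output by $\mathcal E(\theta',D)$.

The proposed rows have any support of size $s$, and their weights belong to a finite set $\mathcal W$. Under (W1), $\mathcal W$ contains only the equal weights. Otherwise it contains all $s$-tuples of nonzero multiples of $1/n$ in $[-1,1]$, so the true weights need not be known. Put

$$c_\ell=4\sqrt{\ell s}+\log(sn|\mathcal W|).$$

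We accept $\theta'$ if

$$\log\mathcal E(\theta',D)\ge|D|\log(p/s)+c_{|D|}\quad\text{for every nonempty }D\subseteq\operatorname{supp}\theta'. \tag{3}$$

The estimator $\hat S_\tau$ is the support of any accepted row, and is empty if no row is accepted.

## 5 Main Theoretical Results

We deduce the theorems from lemmas that are stated in Appendix A and proved in Appendix B.

### 5.1 Lower Bound for General Systems

**Theorem 1 (Capacity bound).** *Consider EM observations under Assumption 1, and let $\bar\nu=\max_{k<n}\nu_k$. Then $\mathcal I_n=O_{\mathbb P}(\sqrt n\log n)$. If $\log|\Theta_n|/\sqrt n\to\infty$, then for every estimator $\hat\theta$ and every $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\hat\theta=\theta,\ \ \bar\nu\,\mathcal I_n\le(1-\varepsilon)\log|\Theta_n|\big)\to0 .$$

*In particular, $\mathbb P(\hat\theta=\theta)\to0$ whenever $\log|\Theta_n|/(\sqrt n\log n)\to\infty$.*

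*Proof.* The first claim is part of Lemma 8. Put $N=\log|\Theta_n|$, and work on the event that the left side of (2) is at most $K\ge1$.

If $\bar\nu<1/(2K)$, then $\min_k|\theta^\top x_k|\ge1/(2K)$, so $\mathcal I_n=O(\sqrt n)=o(N)$. We may therefore replace $\bar\nu$ by $\max\{\bar\nu,1/(2K)\}$. Round this number up to a point $v$ of a finite geometric grid of ratio $1+\varepsilon$.

On the event in the theorem, $v\mathcal I_n\le(1-\varepsilon^2)N$. All steps are $(K',v)$-regular in the sense of Appendix A, with $\theta^0=0$ and $K'$ depending only on $K$ and $T$. The remainder $\mathcal R_n$ defined there is $o_{\mathbb P}(N)$ by Lemma 8. Apply Lemma 10 to each grid point, let $\delta\downarrow0$, and then let $K\to\infty$. ∎

To apply the theorem to parent recovery, let $\Theta_n$ contain one row for each support. The bound then holds even if the estimator knows the drift, the rest of the graph, and the weights attached to each support.

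### 5.2 Sharp Threshold for Star Systems

**Theorem 2 (Pathwise threshold).** *Consider a star system under (W1) or (W2), with either observation scheme. Let $\varepsilon\in(0,1)$.*

1. *If $\theta$ is uniform on the family, every estimator $\hat S$ satisfies*
$$\mathbb P\big(\hat S=S,\ \ \mathcal I_n\le(1-\varepsilon)N_n\big)\to0 .$$
2. *If $(1-6/\tau)(1+\varepsilon)>1$, then, uniformly over the family,*
$$\mathbb P_\theta\big(\hat S_\tau\ne S,\ \ \mathcal I_n\ge(1+\varepsilon)N_n\big)\to0 .$$

*Proof.* *First statement.* By Lemma 9(c), we may assume $N_n\ge n^{1/3}$. By Lemma 9(b), for every $\delta>0$ the event $\{\mathcal I_n\le N_n,\ \mathcal R_n>\delta N_n\}$ has vanishing probability.

Under (W1), apply Lemma 10 with $\theta^0=0$ and $v=1$, noting that $\log\binom ps\ge N_n$.

Under (W2), choose a set of $\ell$ weights attaining the maximum in $N_n$, and let $v$ be their norm. Condition on the positions of the other weights, and let $\theta^0$ be the row they form. The remaining family $\Theta$ satisfies $\log|\Theta|\sim\ell\log p\sim vN_n$. Each support corresponds to at most $\ell!$ of its rows. Thus $\{\hat S=S\}$ is covered by the success events of $\ell!$ estimators of $\theta$, and we apply Lemma 10 to each, with $\varepsilon/2$ in place of $\varepsilon$.

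In both cases, $\max_k(|\theta^\top x_k|+|\theta^{0\top}x_k|)=O_{\mathbb P}(1)$ and $\chi\le1$. Hence all steps are $(K,v)$-regular with probability arbitrarily close to one when $K$ is large. Let $\delta\downarrow0$ and then $K\to\infty$.

*Second statement.* By Lemma 6, it suffices to show that a row with support $S$ is accepted. Take $\theta'$ as in Lemma 7. By Lemma 9(b,c), we may assume $N_n\le\sqrt n\log^2n$ and work on the event $\mathcal I_n\ge(1+\varepsilon)\bar N$, where $\bar N=\max(N_n,n^{1/3})$.

Write $\ell=|D|$ and $v=\|\theta'_D\|_2$. Uniformly in $D$, we have $c_\ell=o(v\bar N)$. Under (W2), this holds because $c_\ell=O(\log n)$ and $v$ is bounded below. Under (W1), it follows from $\sqrt{\ell s}=vs$, $s=o(N_n)$ and $v\bar N\ge\sqrt{\bar N}$.

Suppose first that $v\ge1/\log n$. Lemmas 7 and 9(b) give

$$\log\mathcal E(\theta',D)\ge(1-6/\tau-o_{\mathbb P}(1))(1+\varepsilon)\,v\bar N,$$

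while the threshold in (3) is at most $(1+o(1))v\bar N$.

The case $v<1/\log n$ occurs only under (W1). The threshold is then $v^2N_n+c_\ell=o(v\bar N)$. Since $v\ge N_n^{-1/2}$, we have $2v^{-1}\log^3n\le n^{1/3}$ for large $n$. The same lemmas give $\log\mathcal E(\theta',D)\ge(1/4-o(1))v\bar N$.

All these bounds hold simultaneously in $D$, outside an event of vanishing probability. Hence $\theta'$ is accepted. ∎

**Corollary 3 (Local-time law).** *In the setting of Theorem 2, suppose that $N_n/(\sqrt n\log n)\to a\in(0,\infty)$. Then*

$$\sup_{\hat S}\ \min_\theta\ \mathbb P_\theta(\hat S=S)\longrightarrow\mathbb P\big(L_T>a\sqrt{2T}\big).$$

*If $\gamma=b=0$, the limit is $\operatorname{erfc}(a)=\frac2{\sqrt\pi}\int_a^\infty e^{-t^2}dt$.*

*Proof.* Combine Theorem 2 with the limit of $\mathcal I_n$ in Lemma 9(b), and let $\varepsilon\downarrow0$. This requires that $L_T$ have no atom in $(0,\infty)$. For Brownian motion started at $x$, Lévy's theorem gives $L_T$ the law of $(\sqrt T|G|-|x|)_+$, with $G$ standard normal. Girsanov's theorem transfers the absence of atoms to $\gamma>0$. Taking $x=0$ gives the last formula. ∎

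**Remark (Sample size).** Under (W1), the success probability in Corollary 3 is reached at

$$n\sim\left(\frac{s\log(p/s)}{2a\,\log\big(s\log(p/s)\big)}\right)^2 .$$

When $\gamma=b=0$, Brownian scaling removes $\Delta$ from the experiment. The erfc law then also holds with a fixed step and a growing horizon.

**Remark (Comparison with $s^3\log p$).** Take $p=n$ and $s=\lfloor n^{0.4}\rfloor$ under (W1). Recovery is consistent by Theorem 2 and Lemma 9(c), although $s^3\gg n$. Now take $s=1$, an edge of weight one, and $\log p\sim n^{2/3}$. Then $n\gg s^3\log p$ and the edge is far above $\sqrt{s\log p/n}$, yet every estimator fails w.h.p.

The guarantees of Chen, Shi and Yue are conditional on curvature, incoherence and other hypotheses. Theorem 1 shows that, for systems satisfying Assumption 1, no such hypotheses can deliver the rate $s^3\log p$ with constants uniform in $p$.

### 5.3 The Role of Signal Strength

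Taking $|D|=1$ in the definition of $N_n$ shows that a fixed weight $\theta_j$ needs $|\theta_j|\,\mathcal I_n\ge(1-o(1))\log p$. We now let the weights vary with $n$.

**Theorem 4 (Minimum signal strength).** *Consider a star system with $b>0$, fixed $s\ge2$ and $p\to\infty$. Let the weights form a unit vector depending on $n$, with smallest modulus $\theta_{\min}>0$, placed in uniformly random positions.*

1. *If $\theta_{\min}=O(\log p/\sqrt n)$, then $\liminf\mathbb P(\hat S\ne S)>0$ for every estimator.*
2. *If $\theta_{\min}\sqrt n/(\log p+\log^3n)\to\infty$, then $\mathbb P(\hat S_\tau\ne S)\to0$.*

*Proof.* *First statement.* Reveal the entire paths of the candidates, and the positions of all weights except a smallest one. For EM data, regard the paths as constant on each step. The amplitude is $U+\theta_{\min}V$, where $U$ is known and independent of $V$. Up to a known sign, $V$ is one of $p-s+1$ equally likely candidates.

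Divide $[0,T]$ into $m$ equal intervals. On each, let $\tilde V$ be the value of $V$ at the left endpoint, rounded to a multiple of $m^{-1/2}$. The expected squared increments of $V$ over any partition sum to at most a constant. This has two consequences:

- $\mathbb E\int_0^T(V-\tilde V)^2\le C/m$.
- The initial value and the jumps of $\sqrt m\,\tilde V$ form an integer vector whose expected $\ell_1$ norm is at most $Cm$.

The number of vectors in $\mathbb Z^m$ with $\ell_1$ norm $O(m)$ is $e^{O(m)}$. Hence there are a constant $K$ and deterministic sets $\mathcal N_m$, with $|\mathcal N_m|\le e^{Km}$, such that

$$F=\Big\{\sup|V|\le K,\ \ \int_0^T(V-\tilde V)^2\le K/m,\ \ \tilde V\in\mathcal N_m\Big\}$$

has probability at least $1/2$. Take $m=\lfloor\log p/(3K)\rfloor$ and $F_M=F\cap\{\inf U\ge M+K\}$. Since $b>0$ and $\theta_{\min}^2\le1/2$, we have $\liminf\mathbb P(F_M)>0$ for each fixed $M$.

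Define a reference law $Q$ as follows. The candidates keep their true law, and $V'$ is uniform on $\mathcal N_m$. Given these, the variables $\sqrt\Delta\,r_k$ are independent centered Gaussians. Their standard deviation is the larger of $M$ and the root mean square of $U+\theta_{\min}V'$ over step $k$.

By inequality (4) in Appendix A, two centered Gaussians with standard deviations $\sigma,\sigma'\ge M$ have Kullback–Leibler divergence at most $(\sigma-\sigma')^2/M^2$. On $F_M$, the conditional divergence from the true law to the component $V'=\tilde V$ is therefore at most

$$\frac{\theta_{\min}^2}{M^2\Delta}\int_0^T(V-\tilde V)^2\le\frac{C\log p}{M^2}.$$

Choose $M$ so that this is at most $\frac1{12}\log p$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. Thus, given $F_M$ and for large $p$, with probability at least $1/2$,

$$dP_\theta/dQ\le|\mathcal N_m|\,p^{1/3}\le p^{2/3}.$$

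By inequality (5), the probability that this bound holds and $\hat S=S$ is at most $p^{2/3}/(p-s+1)\to0$. The error probability is therefore at least $\mathbb P(F_M)/2-o(1)$.

*Second statement.* For the row $\theta'$ in Lemma 7, every $D$ has $v\ge\theta_{\min}/2$, so $2v^{-1}\log^3n=o(\sqrt n)$. Both $c_{|D|}$ and the threshold in (3) are $O(\log p+\log n)=o(v\sqrt n)$. Lemmas 7 and 9(c) show that $\theta'$ is accepted w.h.p., and Lemma 6 excludes all other supports. ∎

## 6 Conclusion

On a fixed horizon, the number of parent sets that a trajectory can distinguish is limited by its capacity $\mathcal I_n$. The limit applies to general graphs, and independent candidates attain it. When the noise amplitude crosses zero, the capacity is asymptotic to $L_T\sqrt{n/(2T)}\,\log n$, so the observations taken near those crossings decide whether recovery is possible.

Three questions remain open. (1) Can the threshold be attained in polynomial time when $s$ grows? (2) What is the exact threshold for a given dependent design? (3) Can the term $\log^3n$ be removed from Theorem 4?

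## Appendix A. Technical Details

### A.1 Technical Details for the Estimator

Let $B,B'$ be independent Brownian motions on $[0,1]$, and let $O_t=\sqrt2\,\tau\int_0^tB_u\,du+B'_t$. For $q\in[d]$, put

$$\alpha_q^*=\sqrt d\,(B_{q/d}-B_{(q-1)/d}),\qquad\omega_q^*=\sqrt d\,(O_{q/d}-O_{(q-1)/d}).$$

**Lemma 5 (Block score).** *There are an integer $d$ and a bounded continuous $f\ge1/2$ such that $\mathbb Ef(\alpha^*,\omega)\le1$ for every fixed $\omega$, and $\mathbb E\log f(\alpha^*,\omega^*)\ge\tau/\sqrt2-2$.*

**Lemma 6 (False acceptance).** *The probability that some row with support different from $S$ is accepted is at most $1/n$.*

**Lemma 7 (Evidence for the true parents).** *Let $\theta'=\theta$ under (W1). Otherwise, let $\theta'$ be a proposed row with support $S$ and $\|\theta'-\theta\|_\infty\le1/n$. Then w.h.p., for all nonempty $D\subseteq S$ and with $v=\|\theta'_D\|_2$,*

$$\log\mathcal E(\theta',D)\ge(1-6/\tau)\,v\,\mathcal I_n(2v^{-1}\log^3n)-C_\tau c_{|D|}.$$

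### A.2 Technical Details for the Capacity and the Converse

We use two elementary inequalities. First, for $x>0$,

$$\mathsf d(x):=\mathrm{KL}\big(N(0,x^2)\,\|\,N(0,1)\big)=\frac{x^2-1}2-\log x\le\frac{(x-1)^2}{\min(x,1)}, \tag{4}$$

because $\mathsf d(x)=\int_1^x(t-1)(1+1/t)\,dt$. Second, if $\theta$ is uniform on $\Theta$ and $Q$ does not depend on $\theta$, then

$$\mathbb P\big(\hat\theta=\theta,\ dP_\theta/dQ\le e^t\big)\le\frac{e^t}{|\Theta|}\sum_{\theta\in\Theta}Q(\hat\theta=\theta)\le\frac{e^t}{|\Theta|}. \tag{5}$$

Let $\mathbb E_k$ denote conditional expectation given $\theta$ and the past up to $t_k$. For EM data, put $\sigma_k=|Y_k|$. For exact samples of a star system, put $\sigma_k^2=\Delta^{-2}\int_{t_k}^{t_{k+1}}Z^2dt$, and in the converse let the estimator see the entire paths of the candidates.

In both cases $r_k=\sigma_kz_k$, where $z_k$ is standard normal and independent of the past and of the other nodes' motion during step $k$. Define

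$$\mathcal R_n=\sum_{k<n}\Big[(1+|Y_k|)^{-3/2}+\log_+(1/\sigma_k)\Big].$$

For an EM star system with $b=0$, the law of $x_1$ does not depend on $\theta$. In that case we treat $x_1$ as the initial state in the converse, and omit $k=0$ from $\mathcal R_n$.

**Lemma 8 (General paths).** *Under Assumption 1, $\mathcal I_n=O_{\mathbb P}(\sqrt n\log n)$ and $\mathcal R_n=O_{\mathbb P}(\sqrt n)$.*

**Lemma 9 (Star paths).** *In a star system, the following hold.*

*(a) W.h.p., $|Y_k|\le\frac12\sqrt n\log n$ and $|Y_l-Y_k|\le\sqrt{|l-k|}\,\log n$ for all $k,l$.*

*(b) W.h.p., $\mathcal I_n(n^{1/3})\ge\mathcal I_n/4$. Moreover, in probability,*

$$\frac{\mathcal I_n}{\sqrt n\log n}\to\frac{L_T}{\sqrt{2T}},\qquad\frac{\mathcal I_n(\log^5n)}{\mathcal I_n}\to1,\qquad\frac{\mathcal R_n}{\mathcal I_n}\to0.$$

*(c) If $0\le x_n=o(\sqrt n)$, then $\sqrt n/\mathcal I_n(x_n)=O_{\mathbb P}(1)$.*

For a known row $\theta^0$ with $\theta_i^0=0$, split the increment of the amplitude as

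$$Y_{k+1}-Y_k=u_k+\xi_k,\qquad u_k=\theta^{0\top}(x_{k+1}-x_k)/\sqrt\Delta.$$

Call step $k$ *$(K,v)$-regular* if

$$\mathbb E_k\big[u_k^4+\xi_k^4+(\sigma_k-|Y_k|)^4\big]\le K,\qquad\operatorname{Var}_k\xi_k\le v^2,$$

$$|\mathbb E_ku_k|+|\mathbb E_k\xi_k|\le K/\sqrt n,\qquad|Y_k|\le K\sqrt n.$$

**Lemma 10 (Converse by tracking).** *Fix $K,v>0$ and $\varepsilon\in(0,1)$. Let $\theta$ be uniform on $\Theta$, with $N=\log|\Theta|\ge n^{1/4}$. There is a constant $C=C(K,v,\varepsilon)$ such that, for every $\delta\in(0,1)$ and every estimator,*

$$\mathbb P\big(\hat\theta=\theta,\ \text{all steps are }(K,v)\text{-regular},\ v\mathcal I_n\le(1-\varepsilon)N,\ \mathcal R_n\le\delta N\big)\le C\delta+o(1).$$

## Appendix B. Proofs for the Technical Details

### B.1 Proof of Lemma 5

The Karhunen–Loève eigenvalues of $B$ are $\pi^{-2}(j-\frac12)^{-2}$. In that basis, $O$ consists of independent scalar Gaussian observations of the coefficients of $B$. Their mutual information is

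$$I(B;O)=\frac12\sum_{j\ge1}\log\Big(1+\frac{2\tau^2}{\pi^2(j-\frac12)^2}\Big)=\frac12\log\cosh(\sqrt2\,\tau)\ge\frac\tau{\sqrt2}-\frac{\log2}2.$$

Mutual information is continuous along increasing $\sigma$-fields (Pinsker, 1964). Hence $I(\alpha^*;\omega^*)\uparrow I(B;O)$ as $d$ runs through the powers of two.

Let $\varrho$ be the joint Gaussian density of $(\alpha^*,\omega^*)$ divided by the product of its marginals, and put $f=\frac12(1+\min(\varrho,M))$. The first property follows from $\mathbb E\varrho(\alpha^*,\omega)=1$. As $M\to\infty$, the mean of $\log f$ increases to a limit that is at least $I(\alpha^*;\omega^*)-\log2$. Since $\frac32\log2<2$, large $d$ and $M$ give the second property. ∎

### B.2 Proof of Lemma 6

For a row $\theta'$ with the wrong support, take $D=\operatorname{supp}\theta'\setminus S$. Condition on the initial state, the target's path, and the innovations of the candidates outside $D$. The variables $\zeta_k^D$ remain independent and standard normal.

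A block start $k$ is a stopping time for these variables. The quantities $m$, $\tilde Y$ and $\omega$ are determined by the conditioning and by $(\zeta_j^D)_{j<k}$, whereas $\alpha$ is a fresh standard normal vector. By Lemma 5, the running product is a supermartingale, so $\mathbb E\,\mathcal E(\theta',D)\le1$.

Since $\ell\log(es/\ell)\le2\sqrt{\ell s}$, the number of proposed rows with $|D|=\ell$ is at most

$$|\mathcal W|\binom s\ell\binom p\ell\le|\mathcal W|\,(p/s)^\ell e^{4\sqrt{\ell s}}.$$

By Markov's inequality and (3), the probability that any of them is accepted is at most $1/(sn)$. Sum over $\ell\le s$. ∎

### B.3 Proof of Lemma 7

Let $z'_l$ be the standardized increment of $W_i$ on step $l$, and write $r_l=Y'_lz'_l+e_l$. W.h.p., $\max_l|Y_l-Y'_l|\le1$. We may therefore replace $e_l$ by $e_l\mathbf 1\{|Y_l-Y'_l|\le1\}$. After this replacement,

$$\mathbb E_le_l^2\le C(1+Y_l'^2/n^2).$$

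This is immediate for EM data, and follows from Itô's isometry for exact data.

*One block.* Condition on the past at a block start $k$. The rule for starting a block, together with $v\le2$, gives the uniform limits

$$m\to\infty,\qquad m/n\to0,\qquad m/y^2\to0,\qquad mv/y\to\tau.$$

Throughout the block, both $Y'_l-Y'_k$ and $\tilde Y_l-Y'_k$ have $L^4$ norm $O(\sqrt m+ym/n)=o(y)$. Decompose

$$r_l^2-\tilde Y_l^2=Y_l'^2(z_l'^2-1)+(Y_l'^2-\tilde Y_l^2)+(2Y'_lz'_le_l+e_l^2).$$

We consider the contribution of each term to $\omega_q$.

1. The first term is a martingale difference. Replacing $Y_l'^2$ by $y^2$ changes $\omega_q$ by $o(1)$ in $L^2$.
2. The second equals $2Y'_kv\sum_{k\le j<l}\zeta_j^D$, up to an $L^1$ error $o(yv\sqrt m)$. This error changes $\omega_q$ by $o(mv/y)=o(1)$.
3. The third contributes $O(\sqrt m/y)=o(1)$ in $L^1$.

The sequences $\zeta_l^D$ and $\operatorname{sgn}(Y'_k)(z_l'^2-1)/\sqrt2$ are independent of each other, and each is i.i.d. with mean zero and variance one. By Donsker's theorem, $(\alpha,\omega)$ converges in law to $(\alpha^*,\omega^*)$ along any sequence of sets $D$ and admissible pasts. Since $\log f$ is bounded and continuous, for large $n$ every block has conditional mean log-score at least $\tau/\sqrt2-3$.

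*All blocks.* Let $J$ be the number of completed blocks. The log-scores are bounded. Hence, for a small $\lambda=\lambda(\tau)>0$, the running value of

$$\exp\big\{-\lambda\big[\log\mathcal E-J(\tau/\sqrt2-4)\big]\big\}$$

is a supermartingale. Thus $\log\mathcal E\ge J(\tau/\sqrt2-4)-c_{|D|}/\lambda$, except with probability $e^{-c_{|D|}}$. These probabilities sum over $D$ to at most $1/n$.

*Counting the blocks.* By Lemma 9(a), w.h.p. $|Y_l|=(1+o(1))y$ throughout every block, uniformly in $D$. Each block therefore contributes at most $(1+o(1))\tau/v$ to $\sum_l(1+|Y_l|)^{-1}$. Every index with $|Y_l|\ge2v^{-1}\log^3n$ lies in a completed block or in the final abandoned one. It follows that

$$J+1\ge(1-o(1))\,\frac{\sqrt2\,v}\tau\,\mathcal I_n(2v^{-1}\log^3n).$$

Since $4\sqrt2<6$, the lemma follows. ∎

### B.4 Proof of Lemma 8

Let $\kappa$ be the first index at which the expression in braces in (2) exceeds $K$, capped at $n$. Before $\kappa$, the increment of $Y$ is conditionally Gaussian, with mean at most $K\sqrt\Delta$ in modulus and standard deviation $\nu_k\le K$. Also, $\nu_k\ge1/(2K)$ whenever $|Y_k|\le x_*:=1/(2K\sqrt\Delta)$.

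For $1\le x\le x_*$, let $F(y)=\sqrt{x^2+y^2}$. This function is convex and $1$-Lipschitz, and $F''\ge c/x$ on $[-2x,2x]$. For $k<\kappa$, we obtain

$$\mathbb E_kF(Y_{k+1})-F(Y_k)\ge-K\sqrt\Delta+\frac cx\,\mathbf 1\{|Y_k|\le x\}.$$

Summing, and using $\mathbb E|Y_\kappa-Y_0|\le C\sqrt n$, gives

$$\mathbb E\,\#\{k<\kappa:|Y_k|\le x\}\le Cx\sqrt n.$$

For $x>x_*$ this bound is trivial. Summation over dyadic $x$ shows that the stopped sums of $(1+|Y_k|)^{-1}$ and $(1+|Y_k|)^{-3/2}$ have means $O(\sqrt n\log n)$ and $O(\sqrt n)$, respectively.

Bounding the conditional Gaussian density on $[-1,1]$ gives $\mathbb E_k\log_+(1/|Y_{k+1}|)\le C(1+|Y_k|)^{-2}$ for $k<\kappa$. The initial logarithmic term is $O_{\mathbb P}(1)$. Finally, $\limsup_n\mathbb P(\kappa<n)\to0$ as $K\to\infty$. ∎

### B.5 Proof of Lemma 9

The joint law of $(Y,Z)$ does not depend on $\theta$, so we construct these processes for all $n$ from one Brownian motion and one initial value.

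(a) The centered Gaussian variables $Y_k$ and $Y_l-Y_k$ have variances at most $Cn$ and $C|l-k|$. Apply a union bound.

(c) For $k\ge1$, the density of $Y_k$ is at most $Ck^{-1/2}$. The expected number of indices with $|Y_k|<x_n$ is therefore $o(n)$. Since $\max_k|Y_k|=O_{\mathbb P}(\sqrt n)$, the claim follows.

(b) The same density bound gives

$$\mathbb E\big[\mathcal I_n-\mathcal I_n(\log^5n)\big]=O(\sqrt n\log\log n),\qquad\mathbb E\mathcal R_n=O(\sqrt n).$$

For exact data, we use here that $\sigma_k$ dominates the modulus of the average of $Z/\sqrt\Delta$ over step $k$. That average is Gaussian, with variance at least $c(k+1)$.

The Brownian modulus of continuity, together with Gronwall's inequality for EM data, gives

$$\sup_{t<T}\big|Z(t)/\sqrt\Delta-Y_{\lfloor t/\Delta\rfloor}\big|\le\log n\quad\text{w.h.p.}$$

Let $x$ be $\log^5n$ or $n^{1/3}$. By the occupation formula (Revuz and Yor, 1999, Chapter VI), $\mathcal I_n(x)$ lies w.h.p. between the values at $x'=2x$ and $x'=x/2$ of

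$$\frac{1+o(1)}{\sqrt{2\Delta}}\int_{|y|\ge x'\sqrt\Delta}\frac{L_T^y}{|y|}\,dy.$$

The function $y\mapsto L_T^y$ is continuous and compactly supported. Hence

$$\mathcal I_n(x)=(2\Delta)^{-1/2}\,(L_T+o_{\mathbb P}(1))\log(n/x^2).$$

This proves the first limit in (b), and it proves the other assertions on $\{L_T>0\}$.

The local time becomes positive immediately after the first zero of $Z$, and $Z(T)\ne0$ almost surely. On $\{L_T=0\}$, the process $Z$ therefore almost surely stays away from zero. On that event, w.h.p. neither truncation removes any term, and $\mathcal R_n=O_{\mathbb P}(n^{1/4})$. Part (c) completes the proof. ∎

### B.6 Proof of Lemma 10

We construct a law $Q$ that predicts the target's fluctuations without knowing $\theta$, and then apply (5). Constants may depend on $K,v,\varepsilon$, but not on $\delta$ or $n$.

**Step 1: The reference law.** Let $\varepsilon_1=\varepsilon/8$ and $\eta=v/\sqrt2$. For a standard normal $z$, choose $M$ with $\mathbb E[z^2;z^2<M]\ge1-\varepsilon_1/2$, and put

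$$\psi(t)=\min(t^2,M)-\mathbb E\min(z^2,M).$$

Under $Q$, the initial state has its true law. Draw latent variables $(h_0,\varsigma_0)\in\{1,2,\dots\}\times\{\pm1\}$ with probabilities $1/(2h_0(h_0+1))$. At step $k$, put $\pi_k=1/(2h_k^2)$ and proceed as follows.

- Move the non-target nodes by their true dynamics.
- Draw $r_k$ from the density $(1-\pi_k)\varphi_{h_k}(r)+\pi_k/(2(1+|r|)^2)$, where $\varphi_h$ is the $N(0,h^2)$ density.
- Set $h_{k+1}=\max\{1,\ h_k+\varsigma_ku_k+\eta\psi(r_k/h_k)\}$.
- Obtain $\varsigma_{k+1}$ by reversing $\varsigma_k$ with probability $\pi_k$.

The resulting law of the data does not depend on $\theta$. We bound it from below by keeping only the latent values $h_0=1+\lfloor|Y_0|\rfloor$ and $\varsigma_k=\operatorname{sgn}Y_k$, with $\operatorname{sgn}0=1$. From now on, $h$ is the process determined by these values, and expectations are taken under the true law.

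Dropping the index $k$, define

$$\rho=|Y|,\quad H=h+\rho,\quad w=\frac{h-\rho}H,\quad G=H^{1/2}w^4,\quad R=(1+\rho)^{-3/2}.$$

Let $x=\max(\sigma,1)/h$, let $F$ indicate a sign reversal, and put

$$\lambda=\frac2{h^2}+F\log(2h^2)+\begin{cases}\frac12z^2(x^2-1)-\log x,&|w|\le\frac12,\\[2pt]\log(4h^2)+2\log(1+\sigma|z|),&|w|>\frac12.\end{cases}$$

The transition laws of the other nodes cancel in the likelihood ratio, even if the graph has cycles. Use the Gaussian component of the reference density when $|w|\le1/2$, and the other component otherwise. Since $-\log(1-\pi_k)\le h_k^{-2}$, on the event in the lemma we have

$$\log\frac{dP_\theta}{dQ}\le C\log n+\mathcal R_n+\sum_{k<n}\lambda_k. \tag{6}$$

Steps 2 and 3 concern a single regular step. We repeatedly use $H^{-3/2}\le R$ and the following consequence of Young's inequality, valid for any $\varepsilon'>0$:

$$|w|^3+|w|/H+H^{-2}\le\varepsilon'w^2+C_{\varepsilon'}(G+R). \tag{7}$$

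**Step 2: The cost of one observation.** We claim that

$$\mathbb E_k\lambda\le4(1+\varepsilon_1)w^2+C(G+R),\qquad\mathbb E_k\lambda^2\le C(w^2+G+R). \tag{8}$$

If $|w|>1/2$, both moments are at most $C(1+\log^2H)\le CG$.

Suppose that $|w|\le1/2$, so that $h,\rho\ge H/4$. A reversal requires $|u+\xi|\ge\rho$, and so has probability at most $CH^{-4}$. The first two terms of $\lambda$ therefore have first and second moments $O(H^{-2})$.

The last term has mean $\mathbb E_k\mathsf d(x)$, and

$$x-1=-\frac{2w}{1+w}+O_{L^4}(1/H).$$

Since $\rho/h\ge1/3$, the event $\{x<1/6\}$ has probability $O(H^{-4})$. On that event, $|\log x|\le\log H$. On its complement, $|\log x|\le6|x-1|$, and (4) gives $\mathsf d(x)\le(x-1)^2+6|x-1|^3$.

The last term thus has mean at most $4w^2+C(|w|^3+|w|/H+H^{-2})$ and second moment at most $C(w^2+H^{-2})$. Now (7) gives (8).

**Step 3: Two Lyapunov functions.** Let $V_1=Hw^2$ and $V_2=H^{3/2}w^4$, regarded as functions of $(h,\rho)$. Write $\mathsf D$ for a one-step increment. We claim that, for large $n$,

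$$\mathbb E_k\mathsf DV_1\le-8\eta(1-\varepsilon_1)w^2+\frac{v^2}{1+\rho}+C(G+R), \tag{9}$$

$$\mathbb E_k\mathsf DV_2\le-cG+CR, \tag{10}$$

$$\mathbb E_k(\mathsf DV_1)^2\le C(w^2+R). \tag{11}$$

*Taylor remainders.* The variable $E=|\mathsf Dh|+|\mathsf D\rho|$ has bounded fourth moment. The functions $V_1,V_2$ are homogeneous, of degrees $\beta=1$ and $\beta=3/2$, and smooth on the closed quadrant minus the origin. Their Taylor remainders after order $j-1$, for $j\in\{2,3\}$, are at most $CE^jH^{\beta-j}$. If $E\le H/2$, this is Taylor's theorem. If $E>H/2$, each term in the remainder separately obeys the bound.

The first derivatives are

$$\partial_hV_1=w(2-w),\qquad\partial_\rho V_1=-w(2+w),$$

$$\partial_hV_2=H^{1/2}w^3(4-\tfrac52w),\qquad\partial_\rho V_2=-H^{1/2}w^3(4+\tfrac52w).$$

In particular, $|\mathsf DV_1|\le C(|w|E+E^2/H)$, which proves (11).

*First-order terms.* Write

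$$\mathsf Dh=\varsigma u+\eta\psi(r/h)+\Lambda',\qquad\mathsf D\rho=\varsigma(u+\xi)+\Lambda,$$

where $\Lambda',\Lambda\ge0$ are the corrections due to the maximum and to the absolute value. The fourth-moment bounds give

$$\mathbb E_k(\Lambda'+\Lambda'^2)\le Ch^{-2},\qquad\mathbb E_k(\Lambda+\Lambda^2)\le C(1+\rho)^{-2}.$$

For both functions, $\partial_hV$ has the sign of $w$, and $\partial_\rho V$ has the opposite sign. Thus $\Lambda'$ contributes positively only when $h>H/2$, and $\Lambda$ only when $\rho>H/2$. In those cases their means are $O(H^{-2})$.

The function $\psi$ is bounded and Lipschitz, and $t\psi'(t)$ is bounded. Consequently, for $a,a'\ge0$,

$$|\psi(az)-\psi(a'z)|\le C(1+|z|)\,\frac{|a-a'|}{1+a'}. \tag{12}$$

Taking $a=\sigma/h$ and $a'=\rho/h$ gives

$$\mathbb E_k\psi(r/h)=-\mu(w)+O(1/H),\qquad\mu(w):=-\mathbb E\,\psi\Big(\frac{1-w}{1+w}\,z\Big).$$

The function $\mu$ is bounded, strictly increasing and smooth near zero. It satisfies $\mu(0)=0$ and $\mu'(0)=4\mathbb E[z^2;z^2<M]$. Hence $w\mu(w)\ge cw^2$ and $\mu(w)=\mu'(0)w+O(w^2)$ on $(-1,1]$.

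The means of $u$ and $\xi$ are $O(n^{-1/2})$. Moreover,

$$n^{-1/2}\le C/H+2|w|\,n^{-1/2},$$

because $|w|\le1/2$ implies $H\le4\rho\le4K\sqrt n$.

Combining these facts, the expected first-order terms for $V_1$ and $V_2$ are at most, respectively,

$$-8\eta\big(1-\tfrac{\varepsilon_1}2-o(1)\big)w^2+C\big(|w|^3+|w|/H\big)\qquad\text{and}\qquad-cG+CH^{-1/2}|w|^3.$$

*Second-order term for $V_1$.* This term equals $(\mathsf Dh-\mathsf D\rho-w\,\mathsf DH)^2/H$. If $|w|\le1/2$, then (12) and the preceding bounds give

$$\mathsf Dh-\mathsf D\rho-w\,\mathsf DH=\eta\psi(z)-\varsigma(\xi-\mathbb E_k\xi)+O_{L^2}(|w|+1/H).$$

The two leading terms are conditionally independent and centered. Since $\mathbb E\psi(z)^2\le\operatorname{Var}(z^2)=2$, their variances sum to at most $2\eta^2+v^2=2v^2$. Also,

$$\frac2H-\frac1{1+\rho}=\frac{2-wH}{H(1+\rho)}.$$

The expected second-order term is therefore at most

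$$\frac{v^2}{1+\rho}+C\big(|w|/H+H^{-2}\big).$$

The same bound is immediate when $|w|>1/2$. The Taylor remainder has mean $O(H^{-2})$, so (7) gives (9).

*Second-order term for $V_2$.* All second derivatives of $V_2$ are $O(H^{-1/2}w^2)$, and the Taylor remainder has mean $O(H^{-3/2})$. For every $\varepsilon'>0$,

$$H^{-1/2}w^2\le\varepsilon'G+H^{-3/2}/(4\varepsilon').$$

This proves (10).

**Step 4: Summation.** Let $\kappa$ be the first index $k$, capped at $n$, at which step $k$ is not regular or one of the following inequalities fails:

$$\frac v{\sqrt2}\sum_{l\le k}\frac1{1+\rho_l}\le(1-\varepsilon)N,\qquad\sum_{l\le k}R_l\le\delta N.$$

This is a stopping time, and $\kappa=n$ on the event in the lemma. Both Lyapunov functions are nonnegative and start at a value at most one. Summing (10), and then (9), gives

$$\mathbb E\sum_{k<\kappa}G_k\le C(1+\delta N),\qquad\mathbb E\sum_{k<\kappa}w_k^2\le CN.$$

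Put $c_*=(1+\varepsilon_1)/(2\eta(1-\varepsilon_1))$. In the combination $\lambda+c_*\mathsf DV_1$, the $w^2$ terms of (8) and (9) cancel:

$$\mathbb E_k[\lambda+c_*\mathsf DV_1]\le\frac{1+\varepsilon_1}{1-\varepsilon_1}\cdot\frac v{\sqrt2\,(1+\rho)}+C(G+R).$$

Let $\mathcal M$ be the martingale part of the sum of this combination over $k<\kappa$. By (8) and (11), $\mathbb E\mathcal M^2\le CN$. We also have $\sum_{k<\kappa}\mathsf DV_1\ge-1$ and

$$\frac{1+\varepsilon_1}{1-\varepsilon_1}(1-\varepsilon)\le1-\frac{3\varepsilon}4.$$

On the event in the lemma, (6) therefore yields $\log(dP_\theta/dQ)\le(1-3\varepsilon/4)N+\Gamma$, where

$$\Gamma=C\log n+C\delta N+C\sum_{k<\kappa}G_k+|\mathcal M|.$$

Since $\mathbb E\Gamma\le C\delta N+o(N)$, Markov's inequality gives $\mathbb P(\Gamma>\varepsilon N/4)\le C\delta+o(1)$. On the complementary event, (5) bounds the probability in the lemma by $e^{-\varepsilon N/2}$. ∎
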